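# A Short Proof of Consistency for Least Squares Regression with Double Censoring

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Laroussi and Boustila studied the strong consistency of a least squares regression estimator for doubly censored data, weighted by Turnbull's self-consistent estimators. We give a short elementary proof of their theorem. A random threshold reduces the squared loss to an indicator, so that no covering numbers are needed. The convergence of the weights, which their proof takes from earlier work, follows from the self-consistency equation and the Cauchy–Schwarz inequality. An example shows that their independence assumption must be taken in the form that their proof uses.

**Keywords:** Regression function, least squares, double censoring, self-consistency.

**Contents:** 1. Introduction. 2. Framework of the Study. 3. Least Squares Estimation. 4. Consistency of the Estimator. 5. Study of the Assumptions. 6. Conclusion.

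## 1. Introduction

Nonparametric regression seeks to recover the function

$$r(x)=\mathbb E(Y\mid X=x)$$

without prescribing its form. A classical method minimizes the empirical squared error over a class of functions that grows with the sample. Its theory is set out in the book of Györfi, Kohler, Krzyżak and Walk [6].

When $Y$ is a lifetime, it may be observable only inside a random window. Turnbull [17] proposed in 1974 a self-consistent estimator of the law of $Y$ from such doubly censored data. Its strong consistency was established by Chang and Yang [3] in 1987 and by Gu and Zhang [5] in 1993.

Least squares estimators were shown to be consistent under right censoring by Kohler, Máthé and Pintér [9], and for twice censored data by Kebabi, Laroussi and Messaci [8]. Laroussi and Boustila [10, Theorem 4.1] treated double censoring. Their proof, the only one of that theorem known to us, follows the scheme of [6] and relies on three substantial results:

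- Pollard's uniform deviation inequality in terms of covering numbers [14];
- the bound on covering numbers by the Vapnik–Chervonenkis (VC) dimension [7,14];
- the uniform consistency of the self-consistent estimators.

The present proof needs none of the three. Beyond basic probability, it uses the Glivenko–Cantelli theorem on the line and Sauer's counting lemma, whose short proof is included. A reader who accepts the third result, as [10] does, can replace our first step by one line.

Several of the devices are borrowed. The integral formula for the squared loss is a case of the mixture representations studied by Ehm *et al.* [4]. Random thresholds appear in the proofs of the covering bounds in [7,14], whereas we apply them directly to the loss. Ben Yaacov [2] and Anderson and Benedikt [1] pass complexity bounds through an expectation in a related way. The exchange of two samples is due to Vapnik and Chervonenkis [19]. Our treatment of the weights combines two ideas from likelihood theory: comparison with a discrete version of the true law, as in Murphy [11], and a Hellinger-type inequality, as in van de Geer [18].

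## 2. Framework of the Study

Let $X$ be a real covariate with law $\mu$, let $Y$ be a response with law $F$, and let $L\le R$ be the censoring variables. Put

$$Z=\max(L,\min(Y,R)),\qquad A=\begin{cases}0&\text{if } L<Y\le R,\\ 1&\text{if } Y>R,\\ 2&\text{if } Y\le L.\end{cases}$$

The data $\mathcal O_n=\{(X_i,Z_i,A_i):i\le n\}$ are independent copies of $(X,Z,A)$. The model assumptions are the following.

- **Boundedness:** $0\le Y\le T$ for a finite constant $T$, denoted $T_R$ in [10].
- **Regularity:** $F$ is continuous.
- **Non-informative censoring:** $(L,R)$ is independent of $(X,Y)$.

Let $G(t)=\mathbb P(L<t\le R)$. It equals $S_R(t)-S_L(t)$ wherever these two survival functions are continuous. Hypothesis $H_3$ below makes $G(Y)$ positive, and we define the ideal weight $w=\mathbb 1_{\{A=0\}}/G(Z)$. Since $\mathbb P(A=0\mid X,Y)=G(Y)$, every bounded measurable $\varphi$ satisfies

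$$\mathbb E[w\,\varphi(X,Z)]=\mathbb E\,\varphi(X,Y).\tag{2.1}$$

The independence assumption displayed in [10] is that $Y$ and $(L,R)$ are independent given $X$. However, the third step of the proof there uses (2.1), which does not follow from it. With the displayed assumption alone the theorem is false. Section 5.1 gives a counterexample, and shows that our proof applies whenever the facts used in [10] hold.

## 3. Least Squares Estimation

Observation $i$ tells us that $Y_i$ lies in the set

$$I_i=\{Z_i\},\quad (Z_i,\infty],\quad [-\infty,Z_i]\qquad\text{for }A_i=0,\ 1,\ 2\text{ respectively}.$$

A *self-consistent estimator* is any probability measure $\hat F$ on $[-\infty,\infty]$ such that all $\hat p_i=\hat F(I_i)$ are positive and

$$\hat F(B)=\frac1n\sum_{i=1}^n\frac{\hat F(B\cap I_i)}{\hat p_i}\qquad\text{for all Borel sets }B.\tag{3.1}$$

For $B=(t,\infty]$ this is the equation for $\hat S_Y(t)$ in [10]. The estimators of the censoring laws and the weights are

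$$\hat S_R(t)=1-\frac1n\sum_{A_i=1,\ Z_i\le t}\frac1{\hat p_i},\qquad \hat S_L(t)=\frac1n\sum_{A_i=2,\ Z_i>t}\frac1{\hat p_i},\qquad \hat w_i=\frac{\mathbb 1_{\{A_i=0\}}}{\hat S_R(Z_i)-\hat S_L(Z_i)},$$

where censored observations always receive weight $0$. (One convention allows $\hat p_i=0$ at a last right-censored point and leaves its mass at $Z_i$. For untied data, as in [10], moving that atom slightly to the right gives a solution of (3.1) with the same weights.)

As $F$ is continuous, almost surely no uncensored value is tied with another observation. Taking $B=\{Z_j\}$ in (3.1) gives

$$\frac1n\sum_{i=1}^n\frac{\mathbb 1_{\{Z_j\in I_i\}}}{\hat p_i}=1\qquad\text{whenever }A_j=0.\tag{3.2}$$

The term $i=j$ contributes $1/(n\hat p_j)$, and the others contribute $1-\hat S_R(Z_j)+\hat S_L(Z_j)$. Therefore

$$\hat w_j=n\hat p_j>0\quad\text{if }A_j=0,\qquad\text{and so}\qquad\frac1n\sum_{j=1}^n\hat w_j\le1.\tag{3.3}$$

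Such reformulations of self-consistency are well known; see [12,16].

Let $\mathcal F_n$ be a class of measurable functions $\mathbb R\to\mathbb R$, and let $\hat r_n$ minimize

$$\hat{\mathcal L}_n(f)=\frac1n\sum_{i=1}^n\hat w_i\,(f(X_i)-Z_i)^2$$

over $\mathcal F_n$. As usual, the minimizer is taken to exist and to be jointly measurable in the data and in $x$. With $\mathbb T_t(y)=\max(0,\min(y,t))$ and $M_n=\max_{i\le n}Z_i$, the estimator of [10] is

$$r_n=\mathbb T_{M_n}\hat r_n .$$

## 4. Consistency of the Estimator

We keep the labels of [10] for the hypotheses. Its hypothesis $H_1$ will not be needed.

- $H_2$: $M_n\to T$ almost surely.
- $H_3$: $G\ge b$ on $[0,T]$ for some $b>0$.

Let $\mathcal B_n=\{f\in\mathcal F_n:0\le f\le T\}$. Let $V_n$ be the VC dimension of the subgraphs $\{(x,u):u\le f(x)\}$, $f\in\mathcal F_n$. This is the largest size of a set that they shatter, that is, of which they cut out every subset.

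We use two classical facts.

**Glivenko–Cantelli theorem, with weights.** *If $(W_i,\zeta_i)$ are i.i.d. real pairs and $W_1\ge0$ is integrable, then almost surely $\frac1n\sum_iW_i\mathbb 1_{\{\zeta_i\in J\}}\to\mathbb E[W_1\mathbb 1_{\{\zeta_1\in J\}}]$, uniformly over open and closed half-lines $J$.*

As in the unweighted case, this follows by monotonicity from the strong law, applied at finitely many quantiles of the limiting measure.

**Sauer's lemma [15].** *The subgraphs cut out at most $N_n=\sum_{k\le V_n}\binom{2n}k$ subsets of any $2n$ points.*

Indeed, a family of subsets of a finite set shatters at least as many sets as it has members (Pajor [13]). A single member shatters the empty set. A larger family can be split in two according to a point $x$ on which its members disagree. Neither part shatters a set containing $x$, and if both shatter $J$, the whole family shatters $J$ and $J\cup\{x\}$. Induction concludes.

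### 4.1. Result and proof

**Theorem 4.1.** *In the framework of Section 2, assume $H_2$ and $H_3$. Suppose that*

$$V_n/n\to0,\tag{4.1}$$

*and that, for every $a>0$ and every continuous $g:\mathbb R\to[0,T]$ vanishing outside $[-a,a]$,*

$$\inf_{f\in\mathcal B_n}\ \sup_{|x|\le a}|f(x)-g(x)|\to0.\tag{4.2}$$

*Then*

$$\int_{\mathbb R}|r_n(x)-r(x)|^2\,\mu(dx)\to0\quad\text{almost surely.}$$

**Proof:** We treat in turn the weights, the empirical risk and the estimator. Limits of random quantities are almost sure.

**First step: the weights.** We show that

$$\frac1n\sum_{i=1}^n|\hat w_i-w_i|\to0.\tag{4.3}$$

If one takes as known, with [10], that $\eta_n=\sup_{[0,T]}(|\hat S_R-S_R|+|\hat S_L-S_L|)\to0$, this is immediate: $|\hat w_i-w_i|\le2\eta_n/b^2$ once $\eta_n\le b/2$. Here is a direct proof.

Let $\tilde F=\frac1n\sum_iw_i\delta_{Z_i}$. By (2.1) and Glivenko–Cantelli, $\varepsilon_n=\sup_J|\tilde F(J)-F(J)|\to0$, where $J$ runs over half-lines. Put

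$$\tilde p_i=\tilde F(I_i),\qquad p_i=\begin{cases}\tilde p_i=w_i/n&\text{if }A_i=0,\\ F(I_i)&\text{if }A_i\ne0.\end{cases}$$

Almost surely all $p_i$ are positive. The measure $\tilde F$ is carried by the uncensored values, so integrating (3.2) against it gives

$$\frac1n\sum_{i=1}^n\frac{\tilde p_i}{\hat p_i}=\tilde F(\mathbb R)\to1.\tag{4.4}$$

Next, conditioning on $(L_i,R_i)$ gives, for $t\in[-\infty,\infty]$,

$$\mathbb E\,\frac{\mathbb 1_{\{A_i=1,\ Z_i<t\}}}{p_i}\le\mathbb P(R<t),\qquad \mathbb E\,\frac{\mathbb 1_{\{A_i=2,\ Z_i\ge t\}}}{p_i}\le\mathbb P(L\ge t).$$

These two bounds add up to $1-G(t)$. It follows that

$$\sup_{t\in[-\infty,\infty]}\ \frac1n\sum_{i=1}^n\frac{\mathbb 1_{\{t\in I_i\}}}{p_i}\le1+o(1).\tag{4.5}$$

Indeed, by Glivenko–Cantelli the censored terms contribute at most $1-G(t)+o(1)$, uniformly in $t$. At most one uncensored value equals $t$, and it contributes $G(t)$.

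Integrate (4.5) against $\hat F$ and add (4.4):

$$\frac1n\sum_{i=1}^n\Big(\frac{\tilde p_i}{\hat p_i}+\frac{\hat p_i}{p_i}-2\Big)\le o(1).\tag{4.6}$$

By the inequality of arithmetic and geometric means, a censored term of this sum is at least

$$2\sqrt{\tilde p_i/p_i}-2\ \ge\ 2\min(1,\tilde p_i/p_i)-2\ \ge\ -2\varepsilon_n/p_i .$$

Also $\frac1n\sum_{A_i\ne0}1/p_i\le2+o(1)$, by (4.5) at $t=\pm\infty$. Hence (4.6) remains true when the censored terms are deleted. By (3.3), an uncensored term equals $(\hat w_i-w_i)^2/(w_i\hat w_i)$. The Cauchy–Schwarz inequality, $w_i\le 1/b$ and (3.3) now give

$$\Big(\frac1n\sum_{i=1}^n|\hat w_i-w_i|\Big)^2\le\Big(\frac1n\sum_{A_i=0}w_i\hat w_i\Big)\Big(\frac1n\sum_{A_i=0}\frac{(\hat w_i-w_i)^2}{w_i\hat w_i}\Big)\le\frac1b\,o(1).$$

**Second step: the empirical risk.** Define

$$\mathcal L_n(f)=\frac1n\sum_{i=1}^nw_i(f(X_i)-Z_i)^2,\qquad\mathcal L(f)=\mathbb E[w(f(X)-Z)^2],$$

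where $f$ is held fixed in the expectation. We show that, for any $f_n\in\mathcal F_n$ depending measurably on $\mathcal O_n$,

$$\Delta_n=\mathcal L_n(\mathbb T_Tf_n)-\mathcal L(\mathbb T_Tf_n)\to0.\tag{4.7}$$

The argument rests on the identity

$$(\mathbb T_Tf(x)-z)^2=z^2+2\int_0^T(u-z)\,\mathbb 1_{\{u\le f(x)\}}\,du.\tag{4.8}$$

Extend the sample to $2n$ observations, and attach to each an independent threshold $U_i$, uniform on $[0,T]$. Set

$$\xi_i(f)=w_i\big[Z_i^2+2T(U_i-Z_i)\mathbb 1_{\{U_i\le f(X_i)\}}\big],\qquad d(f)=\big(\xi_i(f)-\xi_{n+i}(f)\big)_{i\le n}.$$

By (4.8),

$$n\Delta_n=\mathbb E\Big[\sum_{i=1}^nd_i(f_n)\ \Big|\ \mathcal O_n\Big].\tag{4.9}$$

The coordinates of $d(f)$ are bounded in absolute value by $K=6T^2/b$. They depend on $f$ only through the set of points $(X_i,U_i)$ lying in its subgraph. By Sauer's lemma, $D=\{d(f):f\in\mathcal F_n\}$ has at most $N_n$ elements.

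For $\sigma\in\{-1,1\}^n$, exchange observations $i$ and $n+i$, together with their thresholds, whenever $\sigma_i=-1$. This preserves the joint law. It turns $\sum_id_i(f_n)$ into the scalar product $\sigma\cdot d(f_n^\sigma)$, where $f_n^\sigma\in\mathcal F_n$ is computed from the exchanged sample. For every outcome and every $\lambda>0$,

$$2^{-n}\sum_\sigma\cosh\big(\lambda\,\sigma\cdot d(f_n^\sigma)\big)\le\sum_{d\in D}2^{-n}\sum_\sigma\cosh(\lambda\,\sigma\cdot d)=\sum_{d\in D}\prod_{i=1}^n\cosh(\lambda d_i)\le N_ne^{n\lambda^2K^2/2}.$$

The left side has expectation $\mathbb E\cosh(\lambda\sum_id_i(f_n))$, which is at least $\mathbb E\cosh(\lambda n\Delta_n)$ by (4.9) and Jensen's inequality. Markov's inequality with $\lambda=\varepsilon/K^2$ yields

$$\mathbb P(|\Delta_n|>\varepsilon)\le2N_n\,e^{-n\varepsilon^2/(2K^2)}.$$

The binomial theorem gives $N_n\le s^{-V_n}(1+s)^{2n}$ for every $s\in(0,1)$, so $N_n=e^{o(n)}$ by (4.1). The Borel–Cantelli lemma proves (4.7).

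**Third step: the estimator.** Write $\|\cdot\|$ for the norm of $L_2(\mu)$. Given $\varepsilon>0$, choose a continuous $g:\mathbb R\to[0,T]$ with compact support and $\|g-r\|\le\varepsilon$. Choose $[-a,a]$ containing that support, with $T^2\,\mathbb P(|X|>a)\le\varepsilon^2$. Every $f\in\mathcal B_n$ then satisfies

$$\|f-r\|\le\sup_{|x|\le a}|f(x)-g(x)|+2\varepsilon.$$

By (4.2), there are therefore nonrandom $g_n\in\mathcal B_n$, for $n$ large, with $\|g_n-r\|\to0$.

Let $r_n^*=\mathbb T_T\hat r_n$. The weights $\hat w_i$ are nonnegative and vanish unless $Z_i\in[0,T]$, so truncation cannot increase $\hat{\mathcal L}_n$. Thus

$$\hat{\mathcal L}_n(r_n^*)\le\hat{\mathcal L}_n(\hat r_n)\le\hat{\mathcal L}_n(g_n).$$

On functions with values in $[0,T]$ we have $|\hat{\mathcal L}_n-\mathcal L_n|\le\frac{T^2}n\sum_i|\hat w_i-w_i|$. Using (4.3), and then (4.7) for $\hat r_n$ and for $g_n$, we obtain

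$$\mathcal L(r_n^*)\le\mathcal L(g_n)+o(1).$$

By (2.1), $\mathcal L(f)=\mathbb E(f(X)-Y)^2=\|f-r\|^2+\mathbb E(r(X)-Y)^2$ for both functions. Hence

$$\|r_n^*-r\|^2\le\|g_n-r\|^2+o(1)\to0.$$

Finally, $\sup_x|r_n(x)-r_n^*(x)|\le|M_n-T|\to0$ by $H_2$. $\square$

## 5. Study of the Assumptions

This section is not needed for the proof above. It examines two of the hypotheses of [10].

### 5.1. Independence

Independence was used only to obtain (4.3) and the equality $\mathcal L(f)=\mathbb E(f(X)-Y)^2$ for truncated members of $\mathcal F_n$. The proof in [10] takes this equality for granted, as well as $\eta_n\to0$, which implies (4.3). Our proof therefore applies in every model where those two premises hold.

The same argument identifies the limit when the equality fails. Put

$$\nu(dx)=\mathbb E(w\mid X=x)\,\mu(dx),\qquad r_w(x)=\frac{\mathbb E(wY\mid X=x)}{\mathbb E(w\mid X=x)},$$

with $0/0=0$.

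**Proposition 5.1.** *In Theorem 4.1, replace the independence assumption by either of the following: $Y$ is independent of $(L,R)$, or $\eta_n\to0$ almost surely. Then $\int|r_n-r_w|^2\,d\nu\to0$ almost surely.*

**Proof:** The first step does not involve $X$, so either assumption gives (4.3). The second step uses no assumption on the dependence between $X$, $Y$, $L$ and $R$. The third step applies to $r_w$, because $0\le r_w\le T$, $\nu\le\mu/b$, and $\mathcal L(f)=\mathcal L(r_w)+\int|f-r_w|^2\,d\nu$. $\square$

**Example.** Let $Y$, $L$, $R$ be independent, with $Y$ uniform on $[0,1]$, $L$ uniform on $[-1,1]$ and $R-1$ exponential. Put $X=\mathbb 1_{\{L>0\}}$ and $T=1$. Then $Y$ is independent of $(L,R)$, both unconditionally and given $X$, and $r=1/2$. Moreover $M_n\to1$, $G>0$ on $[0,\infty)$, and $G(t)=(1+t)/2$ on $[0,1]$.

Let $k=\lfloor n^{1/3}\rfloor$. Take for $\mathcal F_n$ the functions that are constant on each interval $[j/k,(j+1)/k)$ and vanish outside $[-k,k)$. Then $V_n=2k^2$, and (4.1) and (4.2) hold.

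On $\{X=0\}$ there is no censoring and $w=2/(1+Y)$. Proposition 5.1 gives, almost surely,

$$r_n(0)\to r_w(0)=\frac{\int_0^1y(1+y)^{-1}\,dy}{\int_0^1(1+y)^{-1}\,dy}=\frac1{\log2}-1\ne\frac12 .$$

Since $\mu(\{0\})=1/2$, the estimator is inconsistent. Conditional independence given $X$ is thus not sufficient.

### 5.2. Positivity

Hypothesis $H_3$ fails when $R$ is continuous with right endpoint $T$. In Theorem 4.1 it can be weakened to $G(Y)>0$ almost surely. Identity (2.1) still holds, so $\mathbb Ew=1$, and only two changes are needed.

In the first step, apply Cauchy–Schwarz only to the indices with $w_i\le c$, for a fixed integer $c$. This gives

$$\limsup_n\frac1n\sum_i(w_i-\hat w_i)_+\le\mathbb E[w\mathbb 1_{\{w>c\}}],$$

and the right side tends to $0$ as $c\to\infty$. Since $\frac1n\sum_i\hat w_i\le1$ and $\frac1n\sum_iw_i\to1$, the identity $|x|=2x_+-x$ yields (4.3).

In the second step, use the bounded weights $\min(w_i,c)$. This gives $\limsup_n|\Delta_n|\le2T^2\,\mathbb E(w-c)_+$, and letting $c\to\infty$ yields (4.7).

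## 6. Conclusion

Strong consistency of least squares under double censoring follows from two elementary identities. Equation (3.2) controls the weights of every self-consistent estimator. Formula (4.8) reduces the truncated loss to indicators of subgraphs, which can be counted. The growth condition $V_n=o(n)$ and the approximation condition of [10] are unchanged, while $H_1$ and the continuity of the censoring laws are not required.

## References

1. Anderson, A., Benedikt, M. From learnable objects to learnable random objects. arXiv:2504.00847. (2025).

2. Ben Yaacov, I. Continuous and random Vapnik–Chervonenkis classes. *Israel Journal of Mathematics*, 173, 309–333. (2009).

3. Chang, M. N., Yang, G. L. Strong consistency of a nonparametric estimator of the survival function with doubly censored data. *The Annals of Statistics*, 15, 1536–1547. (1987).

4. Ehm, W., Gneiting, T., Jordan, A., Krüger, F. Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society, Series B*, 78, 505–562. (2016).

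5. Gu, M. G., Zhang, C.-H. Asymptotic properties of self-consistent estimators based on doubly censored data. *The Annals of Statistics*, 21, 611–624. (1993).

6. Györfi, L., Kohler, M., Krzyżak, A., Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York. (2002).

7. Haussler, D. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100, 78–150. (1992).

8. Kebabi, K., Laroussi, I., Messaci, F. Least squares estimators of the regression function with twice censored data. *Statistics and Probability Letters*, 81, 1588–1593. (2011).

9. Kohler, M., Máthé, K., Pintér, M. Prediction from randomly right censored data. *Journal of Multivariate Analysis*, 80, 73–100. (2002).

10. Laroussi, I., Boustila, R. Forecasting in nonparametric regression models with double censoring. *Boletim da Sociedade Paranaense de Matemática* (3s.), 44(15), 1–12. (2026). doi:10.5269/bspm.81650.

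11. Murphy, S. A. Consistency in a proportional hazards model incorporating a random effect. *The Annals of Statistics*, 22, 712–731. (1994).

12. Mykland, P. A., Ren, J.-J. Algorithms for computing self-consistent and maximum likelihood estimators with doubly censored data. *The Annals of Statistics*, 24, 1740–1764. (1996).

13. Pajor, A. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris. (1985).

14. Pollard, D. *Convergence of Stochastic Processes*. Springer, New York. (1984).

15. Sauer, N. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 145–147. (1972).

16. Shen, P.-S. An inverse-probability-weighted approach to the estimation of distribution function with doubly censored data. *Statistics and Probability Letters*, 79, 1269–1276. (2009).

17. Turnbull, B. W. Nonparametric estimation of a survivorship function with doubly censored data. *Journal of the American Statistical Association*, 69, 169–173. (1974).

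18. van de Geer, S. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *The Annals of Statistics*, 21, 14–44. (1993).

19. Vapnik, V. N., Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 264–280. (1971).
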